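# A Tight Fourfold Exponential Bound on the Samples Needed by WASRI1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm *WASRI1* infers a regular language as a union of automata, each obtained by merging the states of one positive word. It skips words that are already accepted and finally deletes superfluous automata. We determine how much data it needs in the worst case.

Over a fixed alphabet, we construct languages with non deterministic automata of $O(n)$ states such that every sample on which *WASRI1* is correct contains a positive word of length at least $2^{2^{2^{2^n}}}$. The same holds for every algorithm of its family that merges greedily from left to right and performs the deletion. For *WASRI1* with positive words taken in length-lexicographic order, the bound is optimal up to a constant factor in $n$. If skipping and deletion are both removed, some sample of words of doubly exponential length gives a correct output.

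## 1 Introduction

An algorithm that identifies regular languages in the limit may need a great deal of data before it is right. The *RPNI* algorithm [10] needs a sample polynomial in the size of the minimal deterministic automaton (*DFA*) of the target. Hence $2^{O(n)}$ symbols suffice when the target has a non deterministic automaton (*NFA*) with $n$ states. A bound polynomial in $n$ is impossible for every algorithm, as de la Higuera showed [4] (see also [1]).

Other algorithms, such as *DeLeTe2* [5], output *NFAs*. Vázquez de Parga, García and Ruiz [11] proposed the family *WASRI*, whose members generalize each positive word separately and return the union of the results. They proved convergence through the finiteness of the universal automaton, an approach continued in [7]. They reported good experimental results and asked on which languages the method performs badly. The closest quantitative result we know is that of Lombardy [8]: the universal automaton can have doubly exponential size in $n$. We know of no published bound on the samples needed by *WASRI*.

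We show that for *WASRI1*, the basic member of the family, the worst case is a tower of four exponentials. The lower bound holds even if a teacher who knows the target chooses the sample and its order. The four exponentials arise as follows.

1. An *NFA* with $O(n)$ states can tell apart the addresses of $2^n$ bits.
2. Greedy merging can then be made to run a counter on these bits, which keeps a path of $2^{2^n}$ states from collapsing.
3. Such paths spell $2^{2^{2^n}}$ different words, and each gives an automaton that every correct output must contain.
4. Together these automata check a counter with that many bits. One further automaton is needed, and only a complete run of this counter saves it from deletion.

Some ingredients are known. Describing the incorrect runs of a computation goes back to Meyer and Stockmeyer [9]. Barceló, Libkin and Reutter [2] obtained doubly exponential shortest words from the instances of a parameterized expression, and Freydenberger [6] checked computations with a single word variable. Our Proposition 2 is a variant of these constructions. That a lexicographically first greedy choice can simulate a computation is familiar from P-completeness [3]. Our contribution is to make state merging carry out such a computation, whatever the sample, and thereby dictate the automata in the output.

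Section 2 fixes the notation. Section 3 describes the automata to be forced into the output and Section 4 builds the target languages. Section 5 proves the lower and upper bounds. Section 6 gives two small examples, which may be read first, and Section 7 concludes.

## 2 Preliminary Definitions and Notation

### 2.1 Finite Automata

The empty word is $\lambda$. We write $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

For a word $x$, let $\mathcal A_x$ be the path automaton accepting only $x$. Its states are the *positions* $0,\dots,|x|$. Merging states gives the quotient of $\mathcal A_x$ by a partition of the positions, and can only enlarge the language.

An automaton is *irreducible in* $L$ if its language is contained in $L$ and this ceases to hold after merging any two states. By [11, Proposition 1], an automaton irreducible in a regular language $L$ is isomorphic to a subautomaton of the universal automaton of $L$, whose states are the intersections of residuals of $L$. So if $L$ has an *NFA* with $n$ states, such an automaton has at most $\exp_2(n)$ states.

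**Definition 1.** *Let $x\in Y$. A* sweep of $x$ in $Y$ *is an automaton obtained from $\mathcal A_x$ by treating the positions $q=1,\dots,|x|$ in turn, as follows. A class of earlier positions is* admissible *if merging $q$ with it keeps the language inside $Y$. If there are admissible classes, $q$ is merged with one of them.*

A sweep is irreducible in $Y$. Indeed, if two classes with least elements $q'<q$ could be merged at the end, the class of $q'$ would have been admissible for $q$.

**Proposition 1.** *Let $L\subseteq Y$. A sweep of $x$ in $Y$ that accepts only words of $L$ is a sweep of $x$ in $L$.*

*Proof.* Every merge performed is admissible for $L$, since the final language lies in $L$. When no class is admissible for $Y$, none is admissible for $L$. ∎

### 2.2 Grammatical Inference

A *sample* of $L\subseteq\Sigma^*$ is a pair of finite sets $D_+\subseteq L$ and $D_-\subseteq\Sigma^*-L$. It is *characteristic* for an algorithm if the algorithm returns an automaton for $L$ on every sample of $L$ that contains it.

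A *sweeping algorithm* goes through $D_+$ in some order and maintains a disjoint union of automata, called *components*. It skips a word that is already accepted. For any other word it adds a sweep of that word in $\Sigma^*-D_-$.

The algorithm may end with a *deletion step*, which examines the components in turn and removes one whenever the remaining ones accept $D_+$. After this step every component has a *private word*: a word of $D_+$ accepted by it and by no other component.

Sweeping algorithms belong to the family *WASRI*. The algorithm *WASRI1* [11, Algorithm 2] always chooses the admissible class with the smallest least element, and performs the deletion step.

## 3 Automata with a Variable Path

Let $\Gamma$ consist of the letters $0,1,\vdash,\#$ and sixteen *tags*, identified with the elements of $\{0,1\}^4$.

**Definition 2.** *A* frame *is an automaton $F$ over $\Gamma$ with four distinct special states: the only initial state $\mathit{init}$, the only final state $\mathit{fin}$, a state $\mathit{in}$ without outgoing transitions, and a state $\mathit{out}$. For $p\in\{0,1\}^*$, the automaton $F_p$ is obtained by adding a path labelled ${\vdash}p$ from $\mathit{in}$ to $\mathit{out}$.*

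**Proposition 2.** *There is a finite set of frames with the following property. For $k\ge0$, let $W_k$ be the set of words of $\Gamma^+$ accepted by no $F_p$ with $F$ in this set and $|p|\le k$. Then $W_k$ is not empty, and all its words have length at least $\exp_2(k)$.*

*Proof.* A *cell* is a word $\tau{\vdash}d\,\tau$, where $\tau$ is a tag and $d\in\{0,1\}^*$ is the *address*. The first two bits of $\tau$ are the *value* $v$ and the *carry* $c$ of the cell. A *row* is a non empty sequence of cells. Let $R$ be the regular set of words $\#\rho_1\#\cdots\#\rho_m\#$, with $m\ge1$ rows $\rho_i$, such that:

- The last two bits of each tag give the parities of the place of the cell in its row and of the number of that row.
- In every row the first address is in $0^+$ and the last is in $1^+$.
- In every row the first carry is $1$, and a cell following one with bits $v,c$ has carry $vc$.
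- All values are $0$ in the first row and $1$ in the last.

Call a word of $R$ *$k$-correct* if the following hold whenever $|p|\le k$ and two cells, in this order, have addresses $pd$ and $pd'$.

- (H) If the cells are adjacent in a row, and it is not the case that $d$ and $d'$ begin with the same bit, then $d\in01^+$ and $d'\in10^+$.
- (V) If the cells are in consecutive rows, $d,d'\in10^*$, and the first cell has bits $v,c$, then the second has value $v\oplus c$.

*The frames.* One frame accepts $\Gamma^+-R$ and has isolated states $\mathit{in}$ and $\mathit{out}$.

The pairs $(d,d')$ violating (H) form a finite union of products $S\times S'$ of regular sets. For each such product and all tags $\tau\ne\tau'$, take the triple
$$(R_1,R_2,R_3)=(\Gamma^*\tau,\ \ S\tau\tau',\ \ S'\tau'\Gamma^*).$$
Put $\Delta=\Gamma-\{\#\}$. For all tags $\tau\neq\tau'$ violating the conclusion of (V), take the triple
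$$(R_1,R_2,R_3)=(\Gamma^*\tau,\ \ 10^*\tau\Delta^*\#\Delta^*\tau',\ \ 10^*\tau'\Gamma^*).$$
Each triple gives a frame that reads $R_1$ from $\mathit{init}$ to $\mathit{in}$, $R_2$ from $\mathit{out}$ to $\mathit{in}$, and $R_3$ from $\mathit{out}$ to $\mathit{fin}$. With $X={\vdash}p$ we get
$$L(F_p)=R_1X(R_2X)^*R_3 .$$
The two tags of a cell are equal, while $\tau\ne\tau'$. So a word of $R$ can match this expression only with exactly one factor $R_2X$, and such matches are precisely the violations of (H) and (V) for $p$. Hence $W_k$ is the set of $k$-correct words.

*Existence.* Let every row list all addresses of length $k+2$ in increasing order. Let the values in successive rows count in binary, least significant bit first, from all zeros to all ones. The resulting word is $k$-correct.

*Length.* Fix a row of a $k$-correct word. For $|p|\le k+1$ we define an interval $I_p$ of at least two cells, whose addresses all begin with $p$, the first being in $p0^*$ and the last in $p1^*$. The interval $I_\lambda$ is the whole row.

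Let $|p|\le k$. By (H), no address in $I_p$ equals $p$. Also by (H), the bit following $p$ changes exactly once along $I_p$, from an address in $p01^+$ to one in $p10^+$. Cutting there gives $I_{p0}$ and $I_{p1}$. Each has distinct first and last addresses, and so has at least two cells. Call the first cell of $I_{p1}$ the *representative* of $p$. Its address is in $p10^+$.

The representative of $p$ lies strictly after those of the words beginning with $p0$, and strictly before those of the words beginning with $p1$. So the $2^{k+1}-1$ representatives occur in the same order in every row. Read their values as a binary number, least significant bit first.

The cells with carry $1$ form an initial part of the row, and all but possibly the last of them have value $1$. By (V), the number of the next row is therefore obtained by flipping an initial sequence of bits, all but possibly the last of which are $1$. This increases the number by at most one. Hence there are at least $2^{2^{k+1}-1}\ge\exp_2(k)$ rows. ∎

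From now on these frames are fixed, with pairwise disjoint sets of states.

## 4 A Family of Target Languages

Fix $n\ge1$ and let $M=2^n$.

### 4.1 The Clock

The *clock letters* are $\triangleright_0,\triangleright_1$, the address letters $\alpha_0,\alpha_1$, and the *tiles* $t_{vc}$ with $v,c\in\{0,1\}$. For $0\le k<M$, *box* $k$ consists of its address, which is $k$ written with $n$ address letters, least significant first, followed by $t_{00}t_{01}t_{10}t_{11}$. For $t\geq 0$, *line* $t$ is $\triangleright_{t\bmod2}$ followed by the boxes $0,\dots,M-1$.

Let $\sigma=\sigma_1\sigma_2\cdots$ be the concatenation of all the lines, and let $P$ be the length of two lines. An index $i$ is a *stop* if $\sigma_i$ is the tile $t_{11}$ of the last box of a line. An index $i$ *conflicts* with $j>i$ in the following cases.

- (C1) They are tiles of the same box.
- (C2) $\sigma_j=t_{v'c'}$, and either $\sigma_i=t_{vc}$ lies in the preceding box of the same line and $c'\ne vc$, or $i$ begins a line, $j$ lies in its first box and $c'=0$.
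- (C3) $\sigma_i=t_{vc}$ and $\sigma_j=t_{v'c'}$ lie two lines apart in boxes with equal addresses, and $v'\ne v\oplus c$.
- (C4) $i$ is a stop.

Recursively, call $j$ *open* if no open $i<j$ conflicts with it.

**Proposition 3.** *There is an open stop, and the first one, $N$, satisfies $N>\exp_2(n)$. If $1\le i<j\le N$ and $P$ divides $j-i$, there are open indices $k,k'$ strictly between $i$ and $j$ such that $k$ conflicts with $k'+j-i$.*

*Proof.* Until a stop is open, all indices other than tiles are open, and every box has exactly one open tile $t_{vc}$. Its bit $c$ is determined by (C2). Its bit $v$ is $0$ in lines $0$ and $1$, by the order of the tiles, and is determined by (C3) afterwards.

By induction, the bits $v$ in lines $2r$ and $2r+1$ spell the number $r$, and the bits $c$ are the carries in the addition of $1$ to $r$. So the first open stop is in line $2(2^M-1)$, and $N>2^M$.

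Let $i$ and $j$ lie in lines $t$ and $t'$. Then $t'-t$ is even and positive, so lines $t+1$ and $t'-1$ lie strictly between $i$ and $j$. The bits $v\oplus c$ of line $t'-1$ spell $\lfloor(t'+1)/2\rfloor$. The bits $v$ of line $t+1$ spell the smaller number $\lfloor(t+1)/2\rfloor$.

Choose an address where these bits differ. Let $k$ and $k'$ be the open tiles at that address in lines $t'-1$ and $t+1$ respectively. Then $k'+j-i$ lies in line $t'+1$, and (C3) applies. ∎

### 4.2 The Languages

The *steps* are the letters of $\Gamma$ and a new letter $\circ$. The *labels* are the clock letters and the states of the frames, used as letters. The alphabet $\Sigma_0$ consists of the steps, the labels and four more letters $g,\bar g,e,z$.

Let $y$ be a word without $e$ and $z$. Its steps cut it into *segments*, which contain no step and may be empty. A segment is *marked* if it contains $ggg$ or $\bar g\bar g\bar g$. A *run* is a maximal sequence of consecutive segments, each containing a clock letter, that directly follows a segment containing the state $\mathit{in}$ of a frame. The segments of a run have *ranks* $1,2,\dots$

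Let $K$ be the set of words $yez^m$, with $m\ge0$ and $y\ne\lambda$ free of $e$ and $z$, that satisfy the following conditions.

- (K1) No segment contains two different labels.
- (K2) In every run, the segment of rank $j$ has label $\sigma_j$.
- (K3) If $y$ has exactly two marked segments, and they have ranks $i<j$ in one run, then $i$ does not conflict with $j$.
- (K4) If $m=0$, no run has a marked segment whose rank is a stop.

For a frame $F$, let $\pi_F$ list the following items, separated by $\circ$: the state $\mathit{init}$, the word $hfh'$ for each transition $(h,f,h')$, each state of $F$, and finally $\mathit{in}$. The *signature* of $F$ and $p=p_1\cdots p_\ell\in\{0,1\}^*$ is
$$s(F,p)=\pi_F\;{\vdash}\;(\sigma_1g\bar g\,p_1)\cdots(\sigma_\ell g\bar g\,p_\ell)\;\mathit{out}\circ\mathit{fin}\;e\,z .$$
Its length is $4|p|+O(1)$. So we can fix $\kappa\ge1$, independent of $n$, such that
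$$|s(F,p)|\ge\kappa\quad\text{implies}\quad |p|\ge1\ \text{ and }\ |s(F,p)|<\exp_2(|p|-1).\tag{1}$$
Let $T$ consist of all signatures and all words $we$ with $w\in\Gamma^*$ and $|w|\ge\kappa$. Clearly $T\subseteq K$.

**Proposition 4.** *There is an NFA with $O(n)$ states such that $K=Y_0\cap\dots\cap Y_r$, where $r=O(n)$ and each $Y_i$ is the language accepted from one of its states. The language $\Sigma_0^*-T$ also has an NFA with $O(n)$ states.*

*Proof.* We take the disjoint union of several automata. Each needs to be right only on words accepted by the preceding ones. A fixed *DFA* checks the form $yez^m$ and (K1).

Two *DFAs* with $O(n)$ states check (K2), reading one label per segment of each run. The first checks the layout, as far as the run extends:

- Lines begin alternately with $\triangleright_0$ and $\triangleright_1$.
- A box has $n$ address letters followed by the four tiles.
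- A line ends exactly after a box with address $\alpha_1^n$.

The second counts address letters modulo $n$ and *selects* those read when the count is $0$. In each run it requires the first selected letter to be $\alpha_0$. It requires a selected letter to differ from the next selected one exactly when all letters before it in its address are $\alpha_1$. We use this *DFA* with each of the $n$ initial values of the count. In every run these values select the $n$ places of an address, so together they check that the addresses start at $0$ and increase by one modulo $M$.

Given (K2), a finite control independent of $n$ recognizes stops, and so checks (K4). It also decides (K3), except that in case (C3) it must verify that the boxes of the two marked segments have different addresses. For this an *NFA* guesses the first box, counts up to a guessed place in its address and stores the letter there. It keeps the count until a guessed second box, counts down, and checks that the letter found is different. The finite control checks that the marks lie in the guessed boxes. This takes $O(n)$ states.

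Finally, $T$ is the set of words that satisfy (K2) in a fixed regular language, obtained by allowing arbitrary clock letters in signatures. Its complement is accepted by the union of three complemented *DFAs*, the last with $n$ initial states. ∎

Put $Y_i=\Sigma_0^*$ for $i>r$, and take new letters $a,b,\diamond$. The target language is
$$L_n=\{a^jb^i\diamond y:\ j\ne1,\ i\ge0,\ y\in\Sigma_0^*-T\}\ \cup\ \{ab^i\diamond y:\ i\ge0,\ y\in Y_i\}.$$
Its alphabet does not depend on $n$, and by Proposition 4 it has an *NFA* with $O(n)$ states. The prefix before $\diamond$ serves to restrict attention to examples from $T$ and to replace the target by $K$.

**Proposition 5.** *Let $\mathcal A$ be a sweep of $x$ in $L_n$ that accepts $ab\diamond y'$ for some $y'\in T$. Then $x=ab^i\diamond y$ with $i\ge1$ and $y\in T$, and $L(\mathcal A)=ab^*\diamond L(\mathcal B)$ for a sweep $\mathcal B$ of $y$ in $K$.*

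*Proof.* Every word of $L_n$ has exactly one $\diamond$, so no positions on opposite sides of it are merged. Hence $L(\mathcal A)=H\diamond L(\mathcal B)$ for a language $H$ and a quotient $\mathcal B$ of the part after $\diamond$.

Since $y'\in L(\mathcal B)\cap T$, we have $H\subseteq ab^*$. The language $H$ contains both $ab$ and the part of $x$ before $\diamond$. Thus $x=ab^i\diamond y$ with $i\ge1$.

No position is merged with $0$, as this would put a word of $b^*$ in $H$. If $y\notin T$, then $a^*b^i\diamond y\subseteq L_n$, and position $1$ would have been merged with $0$. So $y\in T\subseteq K$.

It follows that $ab^*\diamond y\subseteq L_n$, so positions $2,\dots,i+1$ all join the class of $1$. Thus $H=ab^*$ before any position of $y$ is treated. A merge within $y$ is then admissible exactly when the language after $\diamond$ stays inside all of $Y_0,Y_1,\dots$, that is, inside $K$. ∎

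### 4.3 The Sweeps of a Signature

**Proposition 6.** *Let $\mathcal B$ be a sweep of $s=s(F,p)$ in $K$.*

1. *If $|p|<N$, then $L(\mathcal B)\cap\Gamma^*e=L(F_p)e$.*
2. *If $|p|\ge N$, then $L(\mathcal B)\cap\Gamma^*e=\emptyset$.*
3. *If $\mathcal B$ accepts $s(F',p')$ and $|p'|<N$, then $F'=F$ and $p'=p$.*

*Proof.* The positions before $e$ fall into *blocks*, one for each segment of $s$. A segment that is a state of $F$ has two positions. The segment $\sigma_jg\bar g$ has four, which form *clock block* $j$.

If $|p|<N$, call all blocks *settled*. Otherwise the settled blocks are those of $\pi_F$ and clock blocks $1,\dots,N$. Define an equivalence $\approx$ on their positions:

- All positions of blocks labelled by the same state $h$ of $F$ form one class, also called $h$.
- If $j$ is open, clock block $j$ is one class $u_j$.
- If $j$ is not open, the third position of clock block $j$ is alone in its class, and the other three form $u_j$.

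Let $\mathcal B_0$ be the quotient of $\mathcal A_s$ by $\approx$, with all other positions unmerged. The state $h$ has a loop labelled $h$, and $u_j$ has a loop labelled $\sigma_j$. In addition, $u_j$ has loops $g$ and $\bar g$ if $j$ is open, and a cycle $g\bar g$ otherwise. So a marked segment can be read exactly in the open settled clock blocks.

*Step 1: $L(\mathcal B_0)\subseteq K$.* Accepted words have the form $yez$ with $y\neq\lambda$, so (K4) is vacuous. Each segment is read within the classes of one block, which gives (K1).

The only clock block that a step from $\mathit{in}$ can reach is the first. The only step from a clock block leads to the next block. Hence the segment of rank $j$ in a run is read in clock block $j$. This gives (K2). It also gives (K3), because open indices do not conflict.

*Step 2: the sweep follows $\approx$.* We prove the following by induction on the position $q$ before $e$ that is being treated.

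> If $q'<q$ is settled and its class is admissible for $q$, then $q'\approx q$, or the blocks of $q'$ and $q$ are labelled by the same state of $F$.

For settled $q$ the second alternative implies the first, and merges within $\approx$ are admissible by Step 1. So the statement implies that the sweep agrees with $\approx$ on the settled positions, and we may assume this for positions smaller than $q$.

Suppose that $q'$ and $q$ satisfy neither alternative, and merge them. In each case we find an accepted word outside $K$.

*(a) Their blocks have different labels.* The block of $q'$ has been completely treated. So its classes lie on a cycle that reads its label and no step. Inserting this cycle into $s$ at $q$ violates (K1).

*(b) They lie in the same clock block $j$.* Then $j$ is not open, and the merge creates a loop $g$ or $\bar g$ in this block. Some open $i<j$ conflicts with $j$. Follow $s$, marking blocks $i$ and $j$ only. This violates (K3).

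*(c) They lie in clock blocks $i<j$ with $\sigma_i=\sigma_j$.* A path that has followed $s$ up to $q$ can *return* to $u_i$. It reads $\bar g$ if $q'\notin u_i$, and then reads the loop $\sigma_i$. The segment read in this way has the single label $\sigma_j$ and is not marked. The path can then continue as $s$ does after block $i$. Thus blocks $i+1,\dots,j$ can be repeated any number of times within one run.

Suppose $j\le N$. If all these repetitions satisfy (K2), then $\sigma$ is ultimately periodic with period $j-i$. Since $\triangleright_0$ occurs exactly once in every $P$ letters, $P$ divides $j-i$. Take $k,k'$ from Proposition 3 and return once, marking block $k$ before the return and block $k'$ after it. The two marked segments have ranks $k$ and $k'+j-i$, which violates (K3).

Suppose $j>N$. As $q'$ is settled, $i\le N$. Mark block $N$, continue to $q$, return to $u_i$, continue to $u_N$ and mark again. Then finish along $s$. There are exactly two marked segments, they lie in one run, and the first has rank $N$. By (C4) this violates (K3).

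This completes the induction. In particular, the only settled classes that can receive unsettled positions are $\mathit{out}$ and $\mathit{fin}$.

*Step 3: assertions 1 and 2.* Every word of $K$ contains $e$, so the two positions after $e$ can be merged only with each other.

If $|p|<N$, no stop can be marked. The merge is therefore admissible, and it turns $z$ into a loop. The transitions of $\mathcal B$ on letters of $\Gamma$ are exactly those of $F_p$, with $u_1,\dots,u_{|p|}$ as the inner states of the added path. The transition on $e$ leaves $\mathit{fin}$. This proves 1.

If $|p|\ge N$, block $N$ can be marked, so (K4) forbids the merge. All accepted words then end in $z$, which proves 2.

*Step 4: assertion 3.* Frames have disjoint sets of states, so $F'=F$. The letter $\mathit{in}$ is read only by the loop at the state $\mathit{in}$. An accepting path for $s(F,p')$ is therefore at that state after $\pi_F$.

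From there, $\vdash$ leads only to the first block after $\pi_F$. From a clock block $j\le N$ the only step is $p_j$, which leads to the next block. Put $m=\min(|p|,|p'|)<N$. It follows that $p$ and $p'$ agree in their first $m$ letters.

After these, the path is at $u_{m+1}$ if $|p|>m$, and the next label must be a clock letter. It is at $\mathit{out}$ if $|p|=m$, and the next label must be $\mathit{out}$. So $|p|>m$ if and only if $|p'|>m$. Hence $p=p'$. ∎

## 5 The Samples Needed by WASRI1

### 5.1 The Lower Bound

**Theorem 1.** *There are languages $L_n$ over a fixed alphabet, accepted by NFAs with $O(n)$ states, such that the following hold for every sweeping algorithm.*

1. *If it performs the deletion step, as WASRI1 does, then every sample on which it returns an automaton for $L_n$ contains a positive word of length at least $\exp_4(n)$. The order of $D_+$ is arbitrary.*
2. *If it omits the deletion step and takes $D_+$ in order of non decreasing length, then every characteristic sample for $L_n$ contains such a word.*

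*Proof.* We may assume $\exp_4(n)\ge\kappa$, using a language of larger index for the finitely many other $n$. Put $W=W_{N-1}$. By Propositions 2 and 3, $W$ is not empty and its words have length at least
$$\exp_2(N-1)\ge\exp_4(n).$$
Fix $w\in W$. Then $we\in T$ and $ab\diamond we\in L_n$.

Consider an output that accepts exactly $L_n$. By Proposition 1 its components are sweeps in $L_n$. We establish two facts.

*(A) If $|p|<N$, a component accepting $ab\diamond s(F,p)$ accepts all of $ab^*\diamond L(F_p)e$ and rejects $ab\diamond we$.*

By Proposition 5, its language is $ab^*\diamond L(\mathcal B)$ for a sweep $\mathcal B$ in $K$ of some $y\in T$. Since $\mathcal B$ reads labels, $y$ is a signature. By Proposition 6(3), $y=s(F,p)$. Proposition 6(1) and the definition of $W$ now give (A).

*(B) A component $\mathcal C$ accepting $ab\diamond we$ is the sweep of a word $x=ab^i\diamond w_0e$ with $i\ge1$, $w_0\in\Gamma^*$ and $|w_0|\ge\kappa$. Moreover, $L(\mathcal C)\subseteq ab^*\diamond\Gamma^+e$.*

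Proposition 5 again gives some $y\in T$. By Proposition 6(1) and 6(2), $y$ is not a signature, so $y=w_0e$. A sweep of $y$ in $K$ accepts only words of $K$ over $\Gamma\cup\{e\}$, and these lie in $\Gamma^+e$.

For assertion 1, let $\mathcal C$ be as in (B), and let $ab^j\diamond w'e\in D_+$ be a private word of $\mathcal C$. For each $F$ and each $p$ with $|p|<N$, some component accepts $ab\diamond s(F,p)$, since this word is in $L_n$. By (A), that component is different from $\mathcal C$ and accepts $ab^*\diamond L(F_p)e$. Hence $w'\notin L(F_p)$. Thus $w'\in W$ and $|w'|\ge\exp_4(n)$.

For assertion 2, add to a characteristic sample all words $ab\diamond s(F,p)$ with $|p|<N$. The output still accepts $L_n$. Take $\mathcal C$ and $x$ as in (B). The word $x$ belongs to the original sample, so it suffices to show that $w_0\in W$.

Otherwise choose $F$ and $p$ with $w_0\in L(F_p)$ and $|p|$ minimal. Then $|p|<N$. Either $p=\lambda$, or $w_0\in W_{|p|-1}$ and hence $|w_0|\ge\exp_2(|p|-1)$. Together with (1) and $|w_0|\ge\kappa$, this gives $|s(F,p)|<|w_0|$.

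So $ab\diamond s(F,p)$ is treated before $x$, and some component accepts it when the turn of $x$ comes. That component remains in the output, and by (A) it accepts $x$. Then $x$ is skipped, a contradiction. ∎

The experiments in [11] also use merging from right to left. Take the union of $L_n$ with its mirror image written over a disjoint alphabet. Every component uses only one of the two alphabets, so the proof of assertion 1 applies to both directions. Running *WASRI1* once in each direction and returning the smaller output therefore obeys the same lower bound.

### 5.2 The Upper Bounds

Let $L$ be accepted by an *NFA* with $n$ states over a fixed alphabet $\Sigma$. For $x\in L$, let $\mathcal G(x)$ be the sweep of $x$ in $L$ that always chooses the admissible class with the smallest least element. Being irreducible in $L$, it has at most $U=\exp_2(n)$ states.

**Theorem 2.** *If WASRI1 takes $D_+$ in length-lexicographic order, it has a characteristic sample for $L$ of total length $\exp_4(O(n))$. This also holds if the deletion step is omitted.*

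*Proof.* Let $x_i$ be the least word of $L$ accepted by none of $\mathcal G(x_1),\dots,\mathcal G(x_{i-1})$, as long as there is one. The automata $\mathcal G(x_i)$ are pairwise non isomorphic, and each has one initial and one final state. So the sequence ends after
$$t\le U^3\,2^{|\Sigma|U^2}=\exp_3(O(n))$$
words, and the $\mathcal G(x_i)$ together accept $L$.

Every Boolean combination of $L$ and the $L(\mathcal G(x_i))$ has a *DFA* with at most $B=2^{n+Ut}=\exp_4(O(n))$ states. If it is not empty, it contains a word shorter than $B$. In particular $|x_i|<B$.

Put all the $x_i$ in $D_+$. For every merge refused in the construction of $\mathcal G(x_i)$, put in $D_-$ a shortest word outside $L$ accepted after that merge. For each $i$ there are at most $B^2$ such words, each of length at most $2^nB$.

Finally, run the deletion step on the $\mathcal G(x_i)$ with $L$ in place of $D_+$. For each automaton that is kept, add to $D_+$ a shortest word of $L$ that prevents its deletion. These words are shorter than $B$, so the total length of the sample is $\exp_4(O(n))$.

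On any sample of $L$ containing this one, induction on $i$ shows that *WASRI1* builds exactly $\mathcal G(x_1),\dots,\mathcal G(x_t)$ and skips all other words. Its deletion step makes the same decisions as the one run with $L$. So the output accepts $L$. ∎

The next proposition shows that such long words are never needed to build a component.

**Proposition 7.** *For every $x\in L$ there is $x'\in L$ of length $\exp_2(O(n))$ such that $\mathcal G(x')$ is isomorphic to $\mathcal G(x)$.*

*Proof.* After position $j$ has been treated, record three items:

- the automaton formed by the classes of $0,\dots,j$ and the first $j$ transitions, with the classes numbered consecutively in order of their least elements;
- the class of $j$;
- the set $Q_j$ of states of the *NFA* for $L$ from which the rest of $x$ is accepted.

Whether a class is admissible for $j+1$ depends only on this record, the next letter and $Q_{j+1}$. Suppose two positions have equal records, and cut out the factor between them. The sets $Q_j$ of the remaining positions do not change. So the shorter word is in $L$ and gives the same final automaton.

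The first item changes only by gaining a transition, which happens at most $|\Sigma|U^2$ times. Hence a word without repeated records is shorter than $(|\Sigma|U^2+1)\,U\,2^n$. ∎

Take these short words as $D_+$, and shortest witnesses of their refused merges as $D_-$. All words in this sample have length $\exp_2(O(n))$. On it, the variant of *WASRI1* that neither skips nor deletes returns an automaton for $L$. We do not claim that this variant converges on larger samples.

## 6 Two Examples

### 6.1 A Sweep That Computes

Given a graph on $\{1,\dots,m\}$, let $L$ consist of the words $0^{i_1}1\cdots0^{i_m}1$ for which $\{j:i_j\ge2\}$ is an independent set. In a sweep of $(01)^m$ in $L$, positions separated by a $1$ cannot be merged. The $j$-th letter $0$ becomes a loop exactly when no earlier neighbour of $j$ has become one. The sweep thus computes the lexicographically first maximal independent set. In Section 4 the graph is the conflict relation, and the independent set is the set of open indices.

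### 6.2 A Component That Is Easy to Build and Hard to Keep

Let $L$ be the union of $0^+$ and the languages $c_q^*\{0^j:q\nmid j\}$ for $q=2,3,5$, where the $c_q$ are letters. A sweep in $L$ of a word containing $c_q$ reads this letter only on a loop at the initial state. It therefore accepts $c_q0^j$ if and only if it accepts $0^j$.

In a correct output, these components together accept $0^j$ exactly when $30\nmid j$. Some component over the single letter $0$ is also needed. The sweep of $00$ already accepts $0^+$, but no such component survives deletion unless $D_+$ contains a word of $(0^{30})^+$.

## 7 Conclusions

Over a sufficiently large fixed alphabet, and with length-lexicographic order, the smallest characteristic sample of *WASRI1* for a target with an $n$-state *NFA* has worst-case total length $\exp_4(\Theta(n))$. The algorithm *RPNI* needs only $2^{O(n)}$ symbols on the same targets. Words of doubly exponential length suffice to build every component, so two of the four exponentials in the length of the examples come from the tests that keep the output small.

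Our lower bound allows any choice among admissible classes, but it uses the left to right order of the positions. We do not know whether a member of *WASRI* that merges in another order and deletes superfluous components can always succeed with words of singly exponential length. We have also not tried to reduce the alphabet to two letters.
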